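\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\sS}{\mathscr{S}}

\begin{document}

\title{{\bf A Short Proof of the Fundamental Theorem\\ of Random Intervals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's fundamental theorem of random intervals reduces the worst-case coverage probability of an interval based on a discrete random variable to evaluations at the interval endpoints. We give a short proof resting on one inequality, which compares a parameter value with the nearest upper endpoint on its left and the nearest lower endpoint on its right. The original proof assumes tacitly that finitely many endpoints lie in the parameter range. We show that the theorem is false without this assumption, and we use the same inequality to prove a version for infinitely many endpoints. The results cover binomial, Poisson and negative binomial variables.
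\end{abstract}

\section{Binomial, Poisson and Negative-Binomial Random Intervals}\label{sec:classical}

Let $K$ be the number of successes in $n$ independent trials with success probability $\theta\in(0,1)$, and let $L=L(K)$ and $U=U(K)$ be the endpoints of an interval intended to contain $\theta$. We write $\Pr\{E\mid\theta\}$ for the probability of an event $E$ under the parameter value $\theta$. According to which endpoints are included, the coverage probability is one of
\begin{align*}
C_O(\theta)&=\Pr\{L<\theta<U\mid\theta\}, & C_L(\theta)&=\Pr\{L<\theta\le U\mid\theta\},\\
C(\theta)&=\Pr\{L\le\theta\le U\mid\theta\}, & C_U(\theta)&=\Pr\{L\le\theta<U\mid\theta\}.
\end{align*}
Both $C_L$ and $C_U$ lie between $C_O$ and $C$. The problem is to find the worst coverage over a parameter range $[a,b]$, where $a<b$. Let $\sS_L$ and $\sS_U$ be the sets of possible values of $L$ and of $U$ that fall in $(a,b)$, and put
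\begin{gather*}
\sS=\{a,b\}\cup\sS_L\cup\sS_U,\\
\Lambda=\{C(a),C(b)\}\cup\bigl\{C_U(u):u\in\{a\}\cup\sS_U\bigr\}\cup\bigl\{C_L(\ell):\ell\in\{b\}\cup\sS_L\bigr\}.
\end{gather*}
We use the same notation for other distributions. Two of these are the Poisson distribution with mean $n\theta$, where $\theta>0$, and the negative binomial distribution $\Pr\{K=k\mid\theta\}=\binom{k+r-1}{k}\theta^r(1-\theta)^k$, where $r>0$ and $\theta\in(0,1)$. For these three families the answer is as follows.

\begin{theorem}\label{thm:classical}
Let $K$ be binomial, Poisson or negative binomial, and let each of $L(k)$ and $U(k)$ be monotone in $k$. Then the minima below exist, and
\begin{align}
\min_{\theta\in[a,b]}C_O(\theta)&=\min_{\theta\in\sS}C_O(\theta),\label{eq:open}\\
\inf_{\theta\in[a,b]}C(\theta)&=\min\Lambda.\label{eq:closed}
\end{align}
\end{theorem}

See Appendix~\ref{app:classical} for a proof. Reductions of this kind are due to Wang \cite{Wang07,Wang09} and Chen \cite{Chen07}. Theorem~\ref{thm:classical} collects Theorems 1--6 of \cite{Chen07}, except that the terms $C_U(a)$ and $C_L(b)$ are missing there. They are needed: in the binomial example of \cite[Section 5]{Chen07}, the range $[\frac13,\frac23]$ has $\sS=\{a,b\}$ and $C(a)=C(b)=\frac{26}{27}$, whereas $\inf C=\frac23$. The two terms do appear in Chen's general theorem, which is our main subject.

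\section{Fundamental Theorem of Random Intervals}\label{sec:fundamental}

Now let $K$ be any integer-valued random variable whose parameter space contains $[a,b]$, and let $L$ and $U$ be any functions of $K$. The values $\pm\infty$ are allowed, so one-sided intervals are included. Define
\[
f_t(\theta)=\Pr\{L\le t\le U\mid\theta\},\qquad\text{so that}\qquad C(t)=f_t(t).
\]
A function is \emph{unimodal} if it is non-decreasing up to some point and non-increasing from that point on; monotone functions count as unimodal. The following is Theorem 7 of \cite{Chen07}, which also appears in \cite{Chen08}.

\begin{theorem}[Chen]\label{thm:fundamental}
Suppose that $f_t$ is continuous and unimodal on $[a,b]$ for every $t\in[a,b]$.
\begin{itemize}
\item[\rm(I)] If $\sS$ is finite, then the minimum of $C_O$ over $[a,b]$ is attained in $\sS$.
\item[\rm(II)] If $\sS$ is finite, then the infimum of $C$ over $[a,b]$ equals $\min\Lambda$.
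\item[\rm(III)] If $\theta'<\theta''$ are consecutive elements of $\sS$, then $C_O$ and $C$ are continuous and unimodal on $(\theta',\theta'')$.
\end{itemize}
\end{theorem}

The complete proof is Appendix~\ref{app:fundamental}, which relies on nothing but the definitions above.

The finiteness of $\sS$ is not written in the statement of \cite[Theorem 7]{Chen07}. It is announced in the abstract of that paper, and it is used in the proof when the finitely many gaps of $\sS$ are assembled into $[a,b]$. Example~\ref{ex:one} below shows that (I) and (II) are both false without it, so no proof can dispense with it.

The proof in \cite{Chen07} cuts $[a,b]$ at all points of $\sS$, so that the event $\{L\le\theta\le U\}$ is \emph{constant} on each gap. It bounds the coverage on a gap by a limiting argument and identifies the infimum there by contradiction. This produces too many candidates, namely both $C_L$ and $C_U$ at every point of $\sS_L\cup\sS_U$. A last stage divides these points into three classes and eliminates the surplus. The gap-by-gap bound is used again for sample size problems in \cite{ChenChen}.

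Our observation is that the event need not be constant; it is enough that it gains no outcomes. As the parameter moves to the left, an outcome can enter the event only at an upper endpoint. As it moves to the right, an outcome can enter only at a lower endpoint. So we move from $t$ to the nearest upper endpoint $u$ on the left and to the nearest lower endpoint $\ell$ on the right, passing over all other endpoints, and obtain
\begin{equation}\label{eq:key}
C(t)\ \ge\ \min\{C_U(u),\,C_L(\ell)\}.
\end{equation}
The two numbers on the right already belong to $\Lambda$. Thus (I) and the lower bound in (II) follow at once, with no partition, no limit and no elimination. The constancy of the event on a gap, which we take from Chen's argument, serves only for (III) and to show that the lower bound is sharp.

Continuity plays no part in the proof of (I). That statement therefore also holds for an integer parameter when $a$, $b$, $L$ and $U$ are integer-valued. An instance is the hypergeometric distribution with monotone $L$ and $U$, which is treated separately in \cite{Chen07}: there the probability of any interval of counts is known to be unimodal in the number of marked units \cite[Lemma A.4]{BLW}.

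\section{Random Intervals with Infinitely Many Endpoints}\label{sec:infinite}

When $K$ has infinitely many possible values, the endpoints may accumulate in $[a,b]$. The worst coverage can then occur outside $\sS$.

\begin{example}\label{ex:one}
Let $K=\pm(1+X)$, where $X$ is Poisson with mean $\theta>0$ and the sign is fair and independent of $X$. Take $[a,b]=[1,3]$ and
\[
[L(k),U(k)]=\begin{cases}[\,2+1/k,\ 4\,]&\text{for }k>0,\\ [\,0,\ 2+1/k\,]&\text{for }k<0.\end{cases}
\]
Each event $\{L\le t\le U\}$ is empty or has the form $\{K\ge j\}$ or $\{K\le-j\}$ with $j\ge1$. So $f_t$ is zero or half of a Poisson upper tail, and is continuous and non-decreasing. We have $C_O(2)=C(2)=0$, while $C_O>0$ elsewhere on $[1,3]$. Since $2\notin\sS$, both \eqref{eq:open} and \eqref{eq:closed} fail.
\end{example}

There are two natural repairs: to add the limit points of the endpoints, or to replace minima by infima. Both succeed when the probability mass function is continuous in the parameter.

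\begin{theorem}\label{thm:infinite}
Suppose that $f_t$ is unimodal on $[a,b]$ for every $t\in[a,b]$, and that $\pi_k(\theta)=\Pr\{K=k\mid\theta\}$ is continuous on $[a,b]$ for every $k$. Then, whether or not $\sS$ is finite, \eqref{eq:open} and \eqref{eq:closed} hold
\begin{itemize}
\item[\rm(a)] after $\sS_L$ and $\sS_U$ are replaced by their closures in $(a,b)$;
\item[\rm(b)] for the original sets, after the minima on the right are replaced by infima;
\item[\rm(c)] without any change, if $K\ge0$ and each of $L(k)$ and $U(k)$ is monotone in $k$.
\end{itemize}
\end{theorem}

See Appendix~\ref{app:infinite} for a proof. The next example shows that continuity of the functions $f_t$ alone would not suffice for either repair.

\begin{example}\label{ex:two}
Take $[a,b]=[0,1]$. Let $K=0$ if $\theta=0$, and let $K=\lfloor V+1/\theta\rfloor$ if $\theta>0$, with $V$ uniform on $[0,1)$. Put $L\equiv-1$, $U(0)=0$ and $U(k)=2/k$ for $k\ge1$. Then $f_0\equiv1$. For $t>0$ we have $f_t(0)=0$ and
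\[
f_t(\theta)=\Pr\{V<\lfloor2/t\rfloor+1-1/\theta\}\qquad(\theta>0),
\]
so $f_t$ is continuous and non-decreasing on $[0,1]$. Since $1\le K\le2/\theta$ for $\theta>0$, we have $C\equiv1$. Yet $\Lambda$ contains $C_U(0)=0$.
\end{example}

\appendix

\section{Proof of Theorem~\ref{thm:fundamental}}\label{app:fundamental}

We begin with the inequality \eqref{eq:key}.

\begin{lemma}\label{lem:key}
Let $t\in[a,b]$, let $f_t$ be unimodal on $[a,b]$, and put
\[
u=\sup\bigl(\{a\}\cup\{s\in\sS_U:s<t\}\bigr),\qquad
\ell=\inf\bigl(\{b\}\cup\{s\in\sS_L:s>t\}\bigr).
\]
Then $C(t)\ge\min\{C_U(u),C_L(\ell)\}$.
\end{lemma}

\begin{proof}
We have $u\le t\le\ell$. Moreover, $U>u$ forces $U\ge t$, and $L<\ell$ forces $L\le t$. Hence the event $\{L\le t\le U\}$ contains both $\{L\le u<U\}$ and $\{L<\ell\le U\}$. By unimodality and these inclusions,
\[
C(t)=f_t(t)\ge\min\{f_t(u),f_t(\ell)\}\ge\min\{C_U(u),C_L(\ell)\}.\qedhere
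\]
\end{proof}

We now prove the three statements. Note that $u\in\{a\}\cup\sS_U$ and $\ell\in\{b\}\cup\sS_L$ when $\sS$ is finite.

\medskip
(I) A point $t\in[a,b]\setminus\sS$ is not a value of $L$ or $U$. So the lemma gives $C_O(t)=C(t)\ge\min\{C_O(u),C_O(\ell)\}$, where $u$ and $\ell$ lie in the finite set $\sS$.

\medskip
(III) Neither $L$ nor $U$ takes a value in $(\theta',\theta'')$. So, for $\theta$ in this gap, each of the events
\[
\{L<\theta<U\},\quad\{L\le\theta\le U\},\quad\{L\le\theta'<U\},\quad\{L<\theta''\le U\}
\]
equals $\{L\le\theta',\ U\ge\theta''\}$. Fix $t$ in the gap. Then $C_O=C=f_t$ on the gap, which proves (III). By continuity of $f_t$, the limits of $C$ at the two ends of the gap are $f_t(\theta')=C_U(\theta')$ and $f_t(\theta'')=C_L(\theta'')$.

\medskip
(II) The lemma gives $\inf C\ge\min\Lambda$. Conversely, every element of $\Lambda$ is a value of $C$ or, as just shown, a one-sided limit of $C$. Hence $\inf C\le\min\Lambda$. \qed

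\section{Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}

We first compute one-sided limits, using Scheff\'e's argument \cite{Scheffe}.

\begin{lemma}\label{lem:limits}
If every $\pi_k$ is continuous on $[a,b]$, then each of $C_O,C_L,C_U,C$ has right limit $C_U(t)$ at $t\in[a,b)$ and left limit $C_L(t)$ at $t\in(a,b]$.
\end{lemma}

\begin{proof}
Write the function in question as $\Pr\{E_\theta\mid\theta\}$. By dominated convergence,
\[
\bigl|\Pr\{E_\theta\mid\theta\}-\Pr\{E_\theta\mid t\}\bigr|\le\sum_k\max\{\pi_k(t)-\pi_k(\theta),0\}\longrightarrow0\qquad(\theta\to t).
\]
The indicator of $E_\theta$ tends pointwise to that of $\{L\le t<U\}$ as $\theta\downarrow t$, and to that of $\{L<t\le U\}$ as $\theta\uparrow t$. Bounded convergence under $\Pr\{\cdot\mid t\}$ finishes the proof.
\end{proof}

Let $G=\min\{C_L,C_U\}$ on $(a,b)$, with $G(a)=C_U(a)$ and $G(b)=C_L(b)$. By Lemma~\ref{lem:limits}, both $C_O$ and $G$ are lower semicontinuous, so they attain their minima on $[a,b]$. Put $m=\inf_{[a,b]}C$. The same lemma gives $m\le G\le C$, so $\min G=m$. It follows also that no element of $\Lambda$ is less than $m$, even after closures are taken.

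\medskip
(a) Let $t$ minimize $C_O$. If $t\notin\sS$, then $C_O(t)=C(t)$, and by Lemma~\ref{lem:key} one of the points $u,\ell$ also minimizes $C_O$.

Next let $t$ minimize $G$. By symmetry, suppose that $t<b$ and $m=C_U(t)$. If $t\in\{a\}\cup\sS_U$, then $m\in\Lambda$. Otherwise $t$ is not a value of $U$, so $m=C(t)$, and Lemma~\ref{lem:key} gives $m=C_U(u)$ or $m=C_L(\ell)$.

In both applications of Lemma~\ref{lem:key} we have $a<t<b$. So $u$ equals $a$ or lies in the closure of $\sS_U$ in $(a,b)$, and similarly for $\ell$. This proves (a).

\medskip
(b) The argument just given proves \eqref{eq:open} and \eqref{eq:closed} unchanged, unless the point it finds is some $u\notin\{a\}\cup\sS_U$ or some $\ell\notin\{b\}\cup\sS_L$. By symmetry, consider the first case. Then $u$ is not a value of $U$, and it is the limit of a strictly increasing sequence $u_j\in\sS_U$. By Lemma~\ref{lem:limits}, both $C_O(u_j)$ and $C_U(u_j)$ tend to $C_L(u)=C_O(u)\le C_U(u)$. This proves (b).

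\medskip
(c) Consider the same case. A monotone function of $k\ge0$ that takes all the values $u_j$ is non-decreasing and bounded above by $u$. Hence $U\le u<b$ and $C_O(b)=C(b)=0$, so \eqref{eq:open} and \eqref{eq:closed} hold. In the case of $\ell$, we get $L\ge\ell>a$ and $C_O(a)=C(a)=0$ in the same way. \qed

\section{Proof of Theorem~\ref{thm:classical}}\label{app:classical}

The functions $\pi_k$ are continuous, so by Theorem~\ref{thm:infinite}(c) it suffices to show that $f_t$ is unimodal. Since $L$ and $U$ are monotone, the event $\{L\le t\le U\}$ is empty or has the form $\{g\le K\le h\}$, where $g$ is a possible value of $K$ and $h$ is a possible value or $\infty$. The unimodality of its probability is classical, and we include the computation.

In all three families, differentiation gives $\pi_k'=w\,[\,k\pi_k-(k+1)\pi_{k+1}\,]$. Here $w=1/\theta$ in the binomial and Poisson cases, and $w=-1/(\theta(1-\theta))$ in the negative binomial case. For finite $h$, summing over $k$ gives
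\[
\frac{d}{d\theta}\Pr\{g\le K\le h\mid\theta\}=w\,\pi_g\left[g-(h+1)\frac{\pi_{h+1}}{\pi_g}\right].
\]
The ratio $\pi_{h+1}/\pi_g$ is non-decreasing in $\theta$ in the two cases with $w>0$, and non-increasing in the case with $w<0$. So the derivative can change sign only from positive to negative. If $h=\infty$, the event is certain or is the complement of $\{0\le K\le g-1\}$, whose probability is monotone by the same formula. \qed

\begin{thebibliography}{9}

\bibitem{BLW} J. Bartroff, G. Lorden and L. Wang, ``Optimal and fast confidence intervals for hypergeometric successes,'' arXiv:2109.05624, 2021.

\bibitem{Chen07} X. Chen, ``Coverage probability of random intervals,'' arXiv:0707.2814, 2007.

\bibitem{Chen08} X. Chen, ``A new framework of multistage estimation,'' arXiv:0809.1241, 2008.

\bibitem{ChenChen} X. Chen and Z. Chen, ``Exact sample size methods for estimating parameters of discrete distributions,'' arXiv:1211.1912, 2012.

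\bibitem{Scheffe} H. Scheff\'e, ``A useful convergence theorem for probability distributions,'' \emph{Annals of Mathematical Statistics}, vol.~18, pp.~434--438, 1947.

\bibitem{Wang07} H. Wang, ``Exact confidence coefficients of confidence intervals for a binomial proportion,'' \emph{Statistica Sinica}, vol.~17, pp.~361--368, 2007.

\bibitem{Wang09} H. Wang, ``Exact average coverage probabilities and confidence coefficients of confidence intervals for discrete distributions,'' \emph{Statistics and Computing}, vol.~19, pp.~139--148, 2009.

\end{thebibliography}

\end{document}
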